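\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}

\title{Estimation of Multi-Unit Auction Models\\ from Prices and Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bidders in a multi-unit auction submit whole demand curves. We suppose that only the clearing price and the quantities awarded are recorded. For thick markets, we give a nonparametric estimator of every bidder's demand distribution on an effective range of prices, with polynomial sample size and running time. Bidders are independent and asymmetric, a bidder's own bids may be dependent, supply is fixed, and there are no instruments. The good may be indivisible or divisible. For indivisible units, under a non-degeneracy condition, we reach the parametric rate that observing all bids would give. Besides regularity, the polynomial bound needs one assumption, which holds whenever each bidder has two identically distributed peers. Without it, exponentially many auctions can be necessary, even if nobody demands more than three units. We also prove that three bidders suffice for identification at all prices while two do not, and we extend identification to bids correlated through a latent state.
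\end{abstract}

\section{Introduction}

Government debt, electricity and emission permits are sold in auctions where each bidder may buy many units. Measuring market power in these auctions, or predicting the effect of a change in supply, requires the distribution of the bidders' demands. For a single item, the winner and the price identify the bid distributions \cite{AH02}, and Cherapanamjeri, Daskalakis, Ilyas and Zampetakis \cite{CDIZ22} turned this fact into finite-sample guarantees.

We ask whether outcomes remain sufficient when bidders have multi-unit demand. Three obstacles appear. (i) Each bidder's private information is a whole curve, of which an auction reveals one point. (ii) That point is selected by a price which depends on the curve itself. This is the simultaneity problem of supply and demand \cite{Wor27}, and we have no instrument. (iii) The record does not say whose bid set the price. Our results are as follows.

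\begin{itemize}
\item[$\blacktriangleright$] On the \emph{effective support}, Theorem~\ref{thm:poly} estimates every bidder's demand distribution to relative error $\varepsilon$. The sample size and running time are polynomial in the number of bidders, the number of units, the regularity constants and $1/\varepsilon$. The theorem also covers divisible goods. For indivisible units and non-degenerate markets, Theorem~\ref{thm:rootn} improves the dependence on $\varepsilon$ to $1/\varepsilon^2$. Corollary~\ref{cor:values} recovers the map from equilibrium bids to marginal values.

\item[$\blacktriangleright$] These results exclude markets where one or two bidders differ, in a precise sense, from all the others. Theorem~\ref{thm:lb} shows that the exclusion cannot be dropped. With one such bidder facing $k-1$ identical rivals, accuracy of order $1/k$ can require $e^{\Omega(k)}$ auctions, even at the center of the price distribution.

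\item[$\blacktriangleright$] On the \emph{full support}, Theorem~\ref{thm:id} shows that outcomes identify all demand distributions with three or more bidders, and that this fails with two. Theorem~\ref{thm:latent} allows bids to be correlated through a finite latent state.
\end{itemize}

We know of no earlier finite-sample guarantee for recovering multi-unit demand nonparametrically from outcomes alone. The closest work falls into four groups.

\begin{itemize}
\item For one item, identification in second-price auctions \cite{AH02,Kom13} builds on the autopsy model of reliability theory \cite{Mei81}, which \cite{Bue88} carried to multistate systems. These arguments start at the lowest price and work upward. So do our Theorem~\ref{thm:id} and the second-price estimator of \cite{CDIZ22}, which uses $(1/\varepsilon)^{O(k)}$ samples. Very low prices are exponentially rare, so our estimators work locally at the price of interest. The idea of an effective support comes from \cite{BMM15,CDIZ22}.

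\item Structural work on multi-unit auctions \cite{McA08,HM10,Kas11} recovers or bounds values from the distribution of bids, which it obtains from the submitted curves. We estimate the relevant bid distributions without seeing any curve. Latent states are handled in \cite{HMS13,Mba21} using several bids from each single-item auction.

\item Uncorrelated shocks are a known substitute for instruments in \emph{linear} models. They bound the slopes of one supply and one demand curve \cite{Lea81}, and they underlie granular instrumental variables \cite{GK24}. They identify heterogeneous slopes with three or more agents \cite{Qia23}, and give vanishing bias in large markets \cite{MN26}. We impose no functional form.

\item Two of our tools have classical origins. Independent variables are determined up to an exponential tilt by their law given their sum \cite{PS64}. Three-way arrays can be decomposed through the eigenvalues of a pair of slices \cite{LRA93}. Our arrays are of the degenerate type studied in \cite{dSL08}, whose eigenvalue is repeated.
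\end{itemize}

\subsection{Preliminaries}

\paragraph{The model.}
There are $k$ bidders and $Q$ units. Each bidder can buy at most $d$ units, and $0<Q<kd$. Let $\X=\{0,\dots,d\}$. An \emph{allocation} is a vector $q\in\X^k$ with sum $Q$.

\begin{definition}[Multi-Unit Auction Data]\label{def:data}
One observation is generated in two steps.
\begin{enumerate}
\item Independently of the others, bidder $i$ draws bids $1\ge b_{i,1}\ge\dots\ge b_{i,d}\ge0$. Each $b_{i,x}$ has a density, and their joint law is otherwise arbitrary.
\item The $Q$ highest bids win. We observe the highest rejected bid $P$ and the allocation $q$.
\end{enumerate}
\end{definition}

The case $d=Q=1$ is the second-price auction. If the lowest accepted bid is recorded instead, the reflection $b\mapsto1-b$, $q_i\mapsto d-q_i$ reduces the data to Definition~\ref{def:data}.

Let $D_i(p)=\#\{x:b_{i,x}>p\}$ be the demand of bidder $i$. Put
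\[
F_i(x,p)=\Pr(D_i(p)\le x),\quad f_i(x,p)=\Pr(D_i(p)=x),\quad J_i=\partial_pF_i,\quad s_i=J_i/f_i .
\]
For $x<d$, the function $F_i(x,\cdot)$ is the distribution function of $b_{i,x+1}$. The ratio $s_i(x,p)$ is the rate at which a bidder who demands $x$ asks for more as the price falls. Note that $J_i(d,p)=s_i(d,p)=0$. We often omit $p$. The price has distribution function
\begin{equation}\label{eq:H}
H(p)=\Pr(P\le p)=\Pr\Big(\sum_iD_i(p)\le Q\Big).
\end{equation}

\paragraph{Divisible goods.}
Here $\X=[0,d]$, with $d$ and $Q$ still integers. The $D_i$ are independent, nonincreasing, right-continuous random functions, equal to $d$ for $p<0$ and to $0$ for $p\ge1$. The price is $P=\inf\{p:\sum_iD_i(p)\le Q\}$, and the allocation satisfies $D_i(P)\le q_i\le D_i(P-)$. On an open interval $I$ containing the prices under study, we assume that $F_i$ is continuously differentiable on $[0,d]\times I$ and that $F_i(0,p)=0$. We set $f_i=\partial_xF_i$. Units are indivisible unless we say otherwise.

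\begin{lemma}\label{lem:density}
In both settings (for $p\in I$ in the second), the outcome $(P,q)$ has density
\[
\rho(p,q)=\sum_iJ_i(q_i,p)\prod_{j\ne i}f_j(q_j,p).
\]
Where the $f_i$ are positive, this equals $\prod_if_i(q_i,p)\cdot\sum_is_i(q_i,p)$.
\end{lemma}

\begin{proof}
Different bidders tie with probability zero. Hence bidder $i$ sets the price $p$ with allocation $q$ exactly when $b_{i,q_i+1}=p$ and $D_j(p)=q_j$ for all $j\neq i$. Use independence and sum over $i$. The divisible case follows by rounding (Appendix~\ref{app:div}).
\end{proof}

The data therefore depend on the bid curves only through the $F_i$. These functions are all that one can hope to learn.

\paragraph{Finite-sample rates.}
A single parameter $K\ge kd$ will bound both the size of the market and its regularity constants. We write $A\lesssim B$ if $A\le K^CB$ for an absolute constant $C$. We have not optimized exponents.

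\section{Estimation on the Effective Support}

Throughout this section $k\ge12$. For a set $B$ of bidders, let $\rho_B(p,x)$ be the density of $(P,q_B)$.

\begin{definition}[Effective Support]\label{def:eff}
A price $p$ is \emph{$K$-effective} if $1/K\le H(p)\le1-1/K$ and the following hold on $[p,p+1/K]\subset(0,1)$.
\begin{enumerate}
\item[(a)] For all $i$, we have $1/K\le f_i\le K$ and $J_i\le K$. Both functions are $K$-Lipschitz in the price, and also in the quantity if the good is divisible.
\item[(b)] For every set $B$ of six bidders, $\rho_B\ge1/K$ on $\X^B$.
\end{enumerate}
\end{definition}

Condition (b) forces $6d\le Q\le(k-6)d$. This section thus concerns thick markets, and does not subsume the single-item results of \cite{CDIZ22}. As an example, fix $d$ and finitely many bidder types with smooth positive $f_i$ and bid densities. Suppose expected demand equals $Q$ at a fixed interior price. By the local limit theorem, for large $k$ all prices within $O(k^{-1/2})$ of it are $O(k)$-effective. This is the range where $P$ typically falls.

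\subsection{Estimation of Demand Distributions}

A \emph{transfer} $a$ consists of two bidders $i\neq j$ and a change of their quantities from $(x,y)\in\X^2$ to $(x',y')\in\X^2$ with $x+y=x'+y'$. Transfers are \emph{disjoint} if they share no bidder. For functions $\phi=(\phi_1,\dots,\phi_k)$ of the quantity, let
\[
\phi[a]=\phi_i(x')+\phi_j(y')-\phi_i(x)-\phi_j(y).
\]
At a given price, the \emph{ratio} of $a$ is $r_a=\exp((\log f)[a])$ and its \emph{contrast} is $u_a=s[a]$. Define
\[
w_1=\max_a|u_a|,\qquad w_3=\max_{a_1,a_2,a_3\text{ disjoint}}\ \min_l|u_{a_l}| .
\]

\begin{assumption}[No Isolated Bidders]\label{as:iso}
At the price $p$, $w_3\ge w_1/K$.
\end{assumption}

Contrasts may be arbitrarily small, or all zero. They may not be concentrated on one or two bidders. The following sufficient conditions are proved in Appendix~\ref{app:suff}.

\begin{proposition}\label{prop:suff}
Let $p$ be $K$-effective.
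\begin{enumerate}
\item[(i)] If every bidder has the same distribution as two others, then $w_3\ge w_1/2$.
\item[(ii)] If three bidders each satisfy $\max_x|s_i(x)-(1-x/d)s_i(0)|\ge\kappa$, then $w_3\ge\kappa$.
\item[(iii)] If the good is divisible and three bidders each satisfy $|\partial_p\E D_i(p)|\ge\kappa$, then $w_3\ge\kappa$.
\end{enumerate}
\end{proposition}

Since $w_1\le2K^2$, cases (ii) and (iii) give Assumption~\ref{as:iso} once $K$ is replaced by $\max(K,2K^2/\kappa)$. For a divisible good, it is thus enough that three bidders respond to the price.

\begin{theorem}[Effective Support]\label{thm:poly}
There are an absolute constant $C$ and a polynomial-time estimator with the following property. Let $\varepsilon,\delta\in(0,1)$, and suppose we are given $K$ and
\[
n\ge K^C\varepsilon^{-9}\log\frac2{\varepsilon\delta}
\]
independent outcomes. With probability at least $1-\delta$, at every $K$-effective price $p$ that satisfies Assumption~\ref{as:iso},
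\begin{equation}\label{eq:goal}
\big|\log\hat f_i(x,p)-\log f_i(x,p)\big|\le\varepsilon\qquad\text{for all }i\text{ and all }x\in\X .
\end{equation}
The same holds for a divisible good with $\varepsilon^{-27}$ in place of $\varepsilon^{-9}$.
\end{theorem}

\begin{theorem}[Parametric Rate]\label{thm:rootn}
Let units be indivisible, and let $p$ be a $K$-effective price with $w_3\ge1/K$. A polynomial-time estimator achieves \eqref{eq:goal} at $p$, with probability at least $1-\delta$, from $n\ge K^C\varepsilon^{-2}\log(2/\delta)$ outcomes.
\end{theorem}

We first explain the method when $\rho$ is known. By Lemma~\ref{lem:density}, allocations at price $p$ differ from independent demands in two ways. They are conditioned to sum to $Q$, and they are reweighted by the unknown function $\sum_is_i$.

Fix a set $B$ of six bidders. Let $f_{-B}$ be the convolution of the $f_j$ with $j\notin B$. Let $J_{-B}$ be the sum, over $l\notin B$, of the same convolution with $J_l$ in place of $f_l$. With $z=Q-\sum_{i\in B}x_i$, Lemma~\ref{lem:density} gives
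\begin{equation}\label{eq:marg}
\rho_B=\mu_B\,\sigma_B,\qquad
\mu_B=f_{-B}(z)\prod_{i\in B}f_i(x_i),\qquad
\sigma_B=\frac{J_{-B}(z)}{f_{-B}(z)}+\sum_{i\in B}s_i(x_i).
\end{equation}
A transfer $a$ within $B$ preserves $z$. It multiplies $\mu_B$ by $r_a$ and adds $u_a$ to $\sigma_B$.

Now take three disjoint transfers with ratios $r_l$ and contrasts $u_l$, and let $B$ be their bidders. For $e\in\{0,1\}^3$, let $T_e$ be the value of $\rho_B$ after performing the transfers with $e_l=1$. This \emph{table} has the form
\begin{equation}\label{eq:cube}
T_e=\mu\,r_1^{e_1}r_2^{e_2}r_3^{e_3}\,(\sigma+e_1u_1+e_2u_2+e_3u_3).
\end{equation}
Define
\[
\Delta(T)=T_{000}T_{011}-T_{001}T_{010},\qquad
N(T)=T_{000}T_{111}+T_{011}T_{100}-T_{001}T_{110}-T_{010}T_{101}.
\]
On expanding, all terms containing $\sigma$ or $u_1$ cancel, and
\begin{equation}\label{eq:key}
\Delta(T)=-\mu^2r_2r_3\,u_2u_3,\qquad N(T)=2r_1\,\Delta(T).
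\end{equation}
Two transfers with nonzero contrast therefore reveal the ratio of any transfer disjoint from them, and this removes the reweighting. The ratios determine the $f_i$ up to a common tilt $e^{\theta x}$. The tilt is then fixed by \eqref{eq:H}, and this removes the conditioning.

With finitely many samples, two difficulties remain.
\begin{enumerate}
\item The determinant $\Delta$ may be close to zero. Assumption~\ref{as:iso} ensures that the reweighting is then negligible.
\item We must pool auctions with different prices, which destroys the form \eqref{eq:cube}. Theorem~\ref{thm:poly} uses a shrinking window of prices. Theorem~\ref{thm:rootn} keeps the window fixed and restores \eqref{eq:cube} iteratively.
\end{enumerate}

\subsubsection{Proof of Theorem~\ref{thm:poly}}

\begin{lemma}\label{lem:bounds}
Let $p$ be $K$-effective. On $[p,p+1/K]$, the quantities $\mu_B,\sigma_B,r_a$ and their reciprocals are $\lesssim1$. So are the Lipschitz constants of $\rho_B$, $s_i$ and $\log f_i$.
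\end{lemma}

\begin{proof}
Since $0\le J_l\le K^2f_l$, we have $\sigma_B\le kK^2$. Also $\mu_B\le K^7$. The lower bounds follow from $\mu_B\sigma_B\ge1/K$. The claims about $r_a$, $s_i$ and $\log f_i$ follow from (a).

For the dependence of $\rho_B$ on the price, change one factor at a time, and note that convolving with a probability distribution does not increase the sup norm. For a divisible good we must also control $f_{-B}$ and $J_{-B}$ as functions of $z$. Each convolution has at least two factors, each bounded by $K$ and of total variation at most $K(d+2)$. The convolution of two such functions is $K^2(d+2)$-Lipschitz.
\end{proof}

Let $\G$ be an equally spaced grid in $\X$ with endpoints $0$ and $d$. A \emph{grid transfer} uses only quantities in $\G$.

\begin{lemma}[From Transfers to Functions]\label{lem:avg}
Fix a bidder $j$, called the hub, and let $\theta=(\phi_j(d)-\phi_j(0))/d$. For every $i$ and $x\in\G$, the number $\phi_i(x)-\phi_i(0)-\theta x$ is an explicit linear combination of values $\phi[a]$ over grid transfers $a$ involving $j$. The coefficients do not depend on $\phi$, and their absolute values sum to at most $2$.
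\end{lemma}

\begin{proof}
Choose $l\ne i$ so that $j\in\{i,l\}$, and let $y$ be uniform on $\G\setminus\{d\}$. Let $a_y$ be the transfer between $i$ and $l$ that ends at $(x,y)$. It starts from $(0,y+x)$ if $y+x<d$, and from $(d,y+x-d)$ otherwise. The second case has probability $x/d$. Addition of $x$ modulo $d$ permutes $\G\setminus\{d\}$, so the terms in $\phi_l$ cancel on average:
\begin{equation}\label{eq:avg}
\E_y\,\phi[a_y]=\phi_i(x)-\Big(1-\frac xd\Big)\phi_i(0)-\frac xd\phi_i(d).
\end{equation}
This proves the claim for $i=j$. For $i\neq j$, add $x/d$ times the value of the transfer $(0,d)\to(d,0)$ between $i$ and $j$. That value is $\phi_i(d)-\phi_i(0)-\theta d$.
\end{proof}

\begin{lemma}[Removing the Tilt]\label{lem:tilt}
Let $p$ be $K$-effective and $\zeta\le1/(2K)$. Suppose we are given $\hat H$ with $|\hat H-H(p)|\le\zeta$, and functions $\psi_i$ with
\[
|\psi_i(x)-\log f_i(x)+\theta x+c_i|\le\zeta\quad\text{on }\X
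\]
for unknown constants $\theta,c_i$. Let $\hat f_i\propto e^{\psi_i(x)+\tau x}$, where $\tau$ is chosen so that independent draws from the $\hat f_i$ sum to at most $Q$ with probability $\hat H$. Then $|\log\hat f_i-\log f_i|\lesssim\zeta$.
\end{lemma}

\begin{proof}
The probability in question decreases continuously from $1$ to $0$ in $\tau$, so $\tau$ exists. Let $Z=\sum_iD_i(p)-Q-\frac12$, omitting the $\frac12$ for a divisible good. Under the tilted laws $f_i^{(t)}\propto f_ie^{tx}$, the log-odds of $\{Z>0\}$ are
\[
\Lambda(t)=\log\E[e^{tZ};Z>0]-\log\E[e^{tZ};Z<0].
\]
For $t>0$, Jensen's inequality gives $\Lambda(t)-\Lambda(0)\ge t\,\E[Z\mid Z>0]$. For $t<0$, it gives $\Lambda(0)-\Lambda(t)\ge|t|\,\E[-Z\mid Z<0]$. Both conditional means are at least $1/(2K^2)$. Indeed, either $|Z|\ge\frac12$ always, or both conditional densities are at most $K^2$.

Put $t=\tau-\theta$. Then $|\log\hat f_i-\log f_i^{(t)}|\le2\zeta$, so $\Lambda(t)$ is within $4k\zeta$ of $\log((1-\hat H)/\hat H)$. By \eqref{eq:H}, the latter is within $4K\zeta$ of $\Lambda(0)$. Hence $|t|\lesssim\zeta$. Finally, $|\log f_i^{(t)}-\log f_i|\le d|t|$.
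\end{proof}

We now prove the theorem. Let $\xi=1/\lceil K^{C_0}/\varepsilon\rceil$ for a large absolute constant $C_0$. No constant hidden in $\lesssim$ will depend on $C_0$. Take $\G=\X$ for indivisible units, and let $\G$ have spacing $\xi$ otherwise.

\paragraph{Step 1: tables.}
For each $B$, form a histogram of $(P,q_B)$ whose cells have side $\xi^3$ in every continuous coordinate. The volume $V$ of a cell is $\xi^3$, or $\xi^{21}$ for a divisible good. Estimate $\rho_B(p,x)$ from the first cell that contains $x$ and lies entirely to the right of $p$. By Lemma~\ref{lem:bounds}, the bias is $\lesssim\xi^3$ and the cell has probability $\lesssim V$.

By Bernstein's inequality and a union bound over cells, $V^{-1}\xi^{-6}\log(2/(\xi\delta))$ samples give error $\lesssim\xi^3$ for all $B$, all $x$ and all $K$-effective $p$. By the Dvoretzky--Kiefer--Wolfowitz inequality, they also give $H$ with uniform error $\lesssim\xi$. We condition on these events, which hold with probability $1-\delta$.

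\paragraph{Step 2: ratios.}
Call a grid transfer $a$ \emph{resolved} if it is the first of three disjoint grid transfers whose estimated table $\hat T$ has $|\Delta(\hat T)|\ge\xi^2$. In that case set $\hat r_a=N(\hat T)/(2\Delta(\hat T))$. By \eqref{eq:key}, $|N(\hat T)-2r_a\Delta(\hat T)|\lesssim\xi^3$, and so $|\hat r_a-r_a|\lesssim\xi$.

If $a$ is not resolved, set $\hat r_a=\hat T_{100}/\hat T_{000}$ for any triple that starts with $a$. Since $T_{100}/T_{000}=r_a(1+u_a/\sigma)$, the error is $\lesssim w_1+\xi^3$.

If all grid transfers involving some bidder are resolved, take that bidder as the hub. Otherwise take any hub; we claim that then $w_1\lesssim\xi$. Choose three disjoint grid transfers that maximize their smallest absolute contrast $w$. Rounding to the grid shows $w_3\lesssim w+\xi$. Take a seventh bidder. It is involved in an unresolved transfer, which is disjoint from two of the chosen three. Applying \eqref{eq:key} to this triple gives $w^2\lesssim\xi^2$. By Assumption~\ref{as:iso}, $w_1\le Kw_3\lesssim\xi$.

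In both cases, we know $\log r_a$ with error $\lesssim\xi$ for every grid transfer involving the hub.

\paragraph{Step 3: distributions.}
Apply Lemma~\ref{lem:avg} to $\phi=\log f$, and extend the resulting functions to $\X$ by rounding to $\G$. Lemma~\ref{lem:tilt} then gives $|\log\hat f_i-\log f_i|\lesssim\xi$. This is at most $\varepsilon$ when $C_0$ is large.

There are polynomially many triples of grid transfers. The value $\tau$ is found to inverse-polynomial accuracy by convolution and bisection, on a finer grid if the good is divisible. \qed

\subsubsection{Proof of Theorem~\ref{thm:rootn}}

Once $f$ is known at a price, the data are linear in $J$. We first invert this linear map.

\begin{lemma}\label{lem:inverse}
Let units be indivisible, let $p$ be $K$-effective, and let $t\in[p,p+1/K]$. There are efficiently computable weights $\omega_{i,x}(q;v)$, depending on candidate distributions $v=(v_1,\dots,v_k)$, such that
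\[
J_i(x,t)=\sum_q\omega_{i,x}\big(q;f(\cdot,t)\big)\,\rho(t,q).
\]
If $\|\log v-\log f(\cdot,t)\|_\infty\le\zeta\le1/k$, then $|\omega_{i,x}(q;v)|\lesssim1$ and $|\omega_{i,x}(q;v)-\omega_{i,x}(q;f(\cdot,t))|\lesssim\zeta$.
\end{lemma}

\begin{proof}
By \eqref{eq:marg}, each contrast is a difference of two values of $\rho_B/\mu_B$. Lemma~\ref{lem:avg} with $\phi=s$ therefore expresses $g_i(x)=s_i(x)-s_i(0)-\theta x$ linearly in the $\rho_B$. Since $s_i(d)=0$,
\[
s_i(x)=g_i(x)-g_i(d)-\theta(d-x).
\]
Let $A$ be the event $\sum_iD_i(t)=Q$. Summing Lemma~\ref{lem:density} over allocations gives
\[
\sum_q\rho(t,q)=\sum_i\E\big[g_i(D_i(t))-g_i(d);A\big]-\theta\,(kd-Q)\Pr(A).
\]
This determines $\theta$, and then $J_i=f_is_i$, linearly in the $\rho_B$. Define $\omega_{i,x}(q;v)$ as the coefficient of $\rho(t,q)$ in this formula, with all probabilities computed under $v$.

The only probabilities we divide by are $\mu_B$ and $\Pr(A)\ge\mu_B$, whose reciprocals are $\lesssim1$. Replacing $f$ by $v$ changes any probability by a factor between $e^{-k\zeta}$ and $e^{k\zeta}$. Both bounds follow.
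\end{proof}

Let $h=K^{-C_0}$ for a large absolute constant $C_0$, on which $\lesssim$ again does not depend. Let $W=[p,p+h]$. We maintain estimates $\hat f_i(x,t)$ for all $t\in W$, with error
\[
E=\sup_{i,x,\ t\in W}|\log\hat f_i(x,t)-\log f_i(x,t)|\le1/k.
\]
To start, apply Theorem~\ref{thm:poly} at $p$ with parameters $2K^3$, $1/(2k)$ and $\delta/2$, and use its output at every $t\in W$.

Each round uses $n'=\lceil\nu^{-2}\log(2/\delta')\rceil$ fresh outcomes $(P^l,q^l)$, where $\nu\le h^2$. The sampling bounds below hold together with probability $1-\delta'$.

\paragraph{Step 1: increments.}
With $\omega_{i,-1}=\omega_{i,d}=0$, let
\[
\hat I_i(x,t)=\frac1{n'}\sum_l\mathbf 1\{p<P^l\le t\}\,(\omega_{i,x}-\omega_{i,x-1})\big(q^l;\hat f(\cdot,P^l)\big).
\]
If $\hat f$ were exact, its mean would be $I_i(x,t)=f_i(x,t)-f_i(x,p)$. Since $\Pr(P\in W)\lesssim h$, Lemma~\ref{lem:inverse} shows that the bias is $\lesssim hE$.

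The sampling error is $\lesssim\nu$ uniformly in $t$. To see this, write the bounded weight as an integral of indicators of its level sets, and apply the Vapnik--Chervonenkis inequality for rectangles in the plane. Thus $|\hat I-I|\lesssim hE+\nu$.

\paragraph{Step 2: restoring the tables.}
Consider
\[
\bar\rho_B(x)=\frac1h\int_W\rho_B(t,x)\prod_{i\in B}\frac{f_i(x_i,p)}{f_i(x_i,t)}\,dt
=\prod_{i\in B}f_i(x_i,p)\cdot\frac1h\int_Wf_{-B}(z,t)\,\sigma_B(t,x)\,dt .
\]
On a table, $z$ is constant, so the last integral is affine in $e$. The tables of $\bar\rho_B$ therefore have \emph{exactly} the form \eqref{eq:cube}, with the ratios taken at price $p$. Also $|\bar\rho_B(x)-\rho_B(p,x)|\lesssim h$. We estimate $\bar\rho_B(x)$ by
\[
\frac1{n'h}\sum_l\mathbf 1\{P^l\in W,\ q_B^l=x\}\prod_{i\in B}\Big(1+\frac{\hat I_i(x_i,P^l)}{\hat f_i(x_i,p)}\Big)^{-1}.
\]
With $I$ and $f$ in place of their estimates, this is unbiased, and Hoeffding's inequality gives error $\lesssim\nu/h$. Since $|I|\lesssim h$, using the estimates changes each product by $\lesssim hE+\nu$. The fraction of samples in $W$ is $\lesssim h$. The total error is therefore $\lesssim hE+\nu/h$.

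\paragraph{Step 3: update.}
Because $w_3\ge1/K$, there are three disjoint transfers with contrasts at least $1/K$ in absolute value. Every transfer involving a seventh bidder is disjoint from two of them. By \eqref{eq:key}, it is the first transfer of a table with $1/|\Delta|\lesssim1$ at price $p$. For large $C_0$, the same holds for the estimated tables.

Choose the hub, and a table for each of its transfers, to maximize the smallest estimated $|\Delta|$. Then $N/(2\Delta)$ estimates each ratio with error $\lesssim hE+\nu/h$. Lemmas~\ref{lem:avg} and~\ref{lem:tilt}, with the empirical value of $H(p)$, give a new estimate at $p$. Add $\hat I(\cdot,t)$ to obtain the new estimate at $t$. Its error satisfies
\[
E_{\rm new}\le K^{C_1}(hE+\nu/h),
\]
where $C_1$ does not depend on $C_0$. Choose $C_0$ so that $3K^{C_1}h\le1$.

Run rounds $r=1,\dots,R$, where $R=\lceil\log_2(1/\varepsilon)\rceil$, with $\nu=h^22^{-r}/k$ and $\delta'=\delta2^{r-R-2}$. By induction, $E\le2^{-r}/k$ after round $r$. The total failure probability is at most $\delta$. The number of samples is at most
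\[
K^{O(1)}\sum_{r\le R}4^r\big(\log(2/\delta)+R-r+2\big)\le K^{O(1)}\varepsilon^{-2}\log(2/\delta).
\]
This completes the proof. \qed

\subsection{Lower Bound for an Isolated Bidder}

The next theorem rules out any bound polynomial in $K$ and $1/\varepsilon$ if Assumption~\ref{as:iso} is removed. Both markets in it satisfy the hypotheses of Theorem~\ref{thm:id}, so they can be distinguished with unlimited data.

\begin{theorem}\label{thm:lb}
There are constants $c,C>0$ such that, for every large odd $k$, there are two markets with $d=3$ and $Q=3(k-1)/2$ that have the following properties.
\begin{enumerate}
\item The price $1/2$ is $Ck$-effective in both.
\item Their laws of $D_1(1/2)$ are at total variation distance at least $c/k$.
\item Their outcome laws are at total variation distance at most $e^{-ck}$.
\end{enumerate}
Hence, from $n\le e^{ck}/3$ outcomes, every estimator of $f_1(\cdot,1/2)$ has error at least $c/(2k)$ with probability at least $1/3$ in one of the two markets.
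\end{theorem}

We perturb bidder 1 and its rivals so that the effects on outcomes cancel exactly on a fixed interval of prices. The perturbation must then solve a differential equation whose coefficients have order $k$. We choose the market so that a solution grows until the price $1/2$ and stays bounded afterwards.

\begin{proof}
Let $m=2Q=3(k-1)$. Bidders $2,\dots,k$ each submit three independent draws, sorted, from a distribution function $G$. Write $F,f$ for $F_1,f_1$. Dots denote derivatives in $p$, and constants do not depend on $m$. Put
\[
\lambda=\dot G/G,\qquad\beta_x(G)=\binom m{Q-x}(1-G)^{Q-x}G^{Q+x}.
\]
For $j\ge2$, demand is binomial and $s_j(x)=(3-x)\lambda$. By Lemma~\ref{lem:density}, $(P,q_1)$ has density
\begin{equation}\label{eq:fringe}
\beta_x(G)\big[\dot F(x)+(Q+x)f(x)\lambda\big],\qquad x=0,1,2,3.
\end{equation}
Given $(P,q_1)$, the law of the remaining quantities depends on neither $F$ nor $G$. The four expressions \eqref{eq:fringe} sum to the derivative of
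\[
H(F,G)=\sum_xf(x)\Pr\big(\mathrm{Bin}(m,1-G)\le Q-x\big).
\]

\paragraph{The first market.}
Let $t=p-\frac12$, and work on $W=\{|t|\le t_0\}$ for a small constant $t_0$. Take
\[
G(p)=p,\qquad f=\tfrac1{36}(30+t,\ 4,\ 1+t,\ 1-2t).
\]
Then $(\dot F(0),\dot F(1),\dot F(2))=(1,1,2)/36$. At $t=0$,
\[
36\sum_xf(x)w^x=(w+3)(w^2-2w+10),
\]
with simple roots $-3$ and $1\pm3\mathrm i$. The root $w(t)$ through $1+3\mathrm i$ satisfies
\[
\dot w(0)=-\frac{1+w^2-2w^3}{3w^2+2w+4}=\frac{45+42\mathrm i}{18-24\mathrm i},\qquad\operatorname{Re}\dot w(0)=-\frac{11}{50}.
\]
For small $t_0$, it follows that $\operatorname{Re}w\ge1$ when $t\le0$ and $\operatorname{Re}w\le1$ when $t\ge0$. The real root $w_*$ stays below $-2$.

\paragraph{The matching equations.}
We seek a second market with $F'(x)=F(x)+y_x$ for $x=0,1,2$ and $G'=p+z/m$. Set $y_{-1}=0$ and $e_x=\beta_x(G)/\beta_x(G')$. The expressions \eqref{eq:fringe} agree in the two markets exactly when
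\begin{align*}
\lambda'&=\lambda e_3\,\frac{f(3)}{f(3)-y_2},\qquad\qquad\dot z=m(G'\lambda'-1),\\
\dot y_x&=(e_x-1)\dot F(x)+(Q+x)\big[e_xf(x)\lambda-(f(x)+y_x-y_{x-1})\lambda'\big].
\end{align*}
We have $\partial_G\log\beta_x=(Q+x)/G-(Q-x)/(1-G)$. For $|z|\le1$, this shows that $e_x$ has bounded derivatives in $(p,z)$, that $e_x=1+O(|z|)$, and that $e_x/e_3=1+O(|z|/m)$. For small $y$, the system therefore reads $(\dot y,\dot z)=m\Phi(p,y,z)$, where $\Phi$ has bounded first derivatives and $\Phi(p,0,0)=0$.

We use initial conditions with $H(F',G')=H(F,G)$. The system preserves this equality, which can be written as
\[
\sum_{x\le2}y_x\beta_x(G')=-\int_G^{G'}\sum_{x\le3}f(x)\,\frac{Q+x}u\,\beta_x(u)\,du .
\]
The numbers $\beta_x(u)$ with $|u-p|\le1/m$ are within constant factors of each other, and $H(F',G')$ is strictly increasing in $G'$. So for small $y$ the equality has a unique solution $z\in[-1,1]$. It is continuous in $y$, and $|z|=O(|y|)$.

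Expanding the equation for $\dot y$, we find that as long as $|y|\le1/m$,
\[
\dot y=\frac Qp\,My+O(|y|),\qquad(My)_x=y_{x-1}-y_x-\frac{f(x)}{f(3)}\,y_2 .
\]
The matrix $M+\mathrm{Id}$ is the companion matrix of $\sum_xf(x)w^x/f(3)$. Choose linear coordinates $(\zeta,\chi)\in\mathbb C\times\mathbb R$ for $y$ that diagonalize $M$ and vary smoothly with $p$. Then, for a constant $C_2$,
\begin{equation}\label{eq:modes}
\Big|\dot\zeta-\frac Qp(w-1)\zeta\Big|+\Big|\dot\chi-\frac Qp(w_*-1)\chi\Big|\le C_2(|\zeta|+|\chi|).
\end{equation}

\paragraph{A bounded solution.}
Start at $t=-t_0$ with $\chi=0$ and $\zeta=a>0$. For $t\le0$ and $|\chi|\le|\zeta|$, inequality \eqref{eq:modes} gives $\partial_t|\zeta|\ge-2C_2|\zeta|$. When $|\chi|=|\zeta|$, it also gives $\partial_t|\chi|\le(2C_2-3Q)|\chi|$. For large $m$, the solution therefore stays in the cone $|\chi|\le|\zeta|$ until $t=0$, and $e^{2C_2t}|\zeta|$ is nondecreasing there.

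Let $c_1$ be a small constant. The choice $a=0$ gives the zero solution. By continuous dependence on $a$, some $a\le c_1/m$ gives a solution with $\max_{t\le0}|\zeta|=c_1/m$. It satisfies $|\zeta|\ge e^{-2C_2t_0}c_1/m$ at $t=0$, which is property 2.

For $t\ge0$, \eqref{eq:modes} shows that $|\zeta|+|\chi|$ grows at rate at most $C_2$. Hence $|y|+|z|=O(c_1/m)$ on all of $W$, so $|y|\le1/m$ holds throughout. From $(\dot y,\dot z)=m\Phi$, the first derivatives of $(y,z)$ are $O(c_1)$ and the second derivatives are $O(m)$. Thus $\dot F'(x)$ for $x\le2$, $\dot G'$ and $f'$ lie between positive constants on $W$, and they are $O(m)$-Lipschitz.

\paragraph{Completing the markets.}
Extend $G'$ linearly to a distribution function on $[0,1]$. For bidder 1, in either market, give a small constant weight to three sorted uniform bids. Supply the rest of each bid density on $W$ by profiles with exactly one bid in $W$. Supply the rest of each $f(x)$ by profiles with no bid in $W$; these weights are positive when $t_0$ is small. In both kinds of profile, the bids outside $W$ are sorted uniform draws above or below $W$. The resulting joint density lies between two positive constants.

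The two outcome densities agree when $P\in W$. By Hoeffding's inequality, $\Pr(P\notin W)\le e^{-ck}$, which gives property 3. For $|t|=O(1/m)$, binomial estimates give $\mu_B=\Omega(m^{-1/2})$, $\sigma_B=\Omega(m)$ and $H(p)\to\frac12$. This gives property 1. The last claim follows by comparing the two laws of $n$ samples, whose total variation distance is at most $1/3$.
\end{proof}

\subsection{Estimation of Marginal Values}

Suppose that every unit is sold at the price $P$. Let bidders be risk-neutral, have private marginal values $v_{i,x}$, and play a Bayes--Nash equilibrium. Write $f_{-i},J_{-i}$ for $f_{-B},J_{-B}$ with $B=\{i\}$. Then $J_{-i}(z,p)=\partial_p\Pr(\sum_{j\ne i}D_j(p)\le z)$.

Consider an interior bid $b_{i,x}=p$ that differs from the bidder's other bids, at a price where the $J_j$ are continuous. Raising it wins the $x$-th unit at rate $J_{-i}(Q-x,p)$, for a gain of $v_{i,x}-p$. With probability $f_{-i}(Q-x+1,p)$, the bid sets the price paid for $x-1$ units. When the first rate is positive, we obtain the standard first-order condition \cite{EK98,McA08}:
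\begin{equation}\label{eq:foc}
v_{i,x}=p+(x-1)\,\frac{f_{-i}(Q-x+1,p)}{J_{-i}(Q-x,p)}.
\end{equation}

\begin{corollary}\label{cor:values}
For indivisible units, under the hypotheses and with the sample size of Theorem~\ref{thm:poly}, the right side of \eqref{eq:foc} can be estimated to within $\varepsilon$ wherever $J_{-i}(Q-x,p)\ge1/K$.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:poly} gives all $f_j$ and $\rho_B$ with error $\lesssim\xi$. The formula in the proof of Lemma~\ref{lem:inverse} involves only these, so it gives all $J_j$ with error $\lesssim\xi$. Substitute into \eqref{eq:foc}.
\end{proof}

\section{Identification on the Full Support}

We now allow thin markets and consider all prices. Say that a market has \emph{bounded densities} if each bid vector has a joint density on $\{1\ge b_1\ge\dots\ge b_d\ge0\}$ lying between two positive constants. This is the multi-unit version of the second-price assumption in \cite{CDIZ22}. In this section, constants may depend on the markets being compared.

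\subsection{Independent Bidders}

\begin{theorem}[Three Bidders Suffice]\label{thm:id}
Let $k\ge3$ and $d\le Q\le(k-1)d$. Two markets with bounded densities and the same outcome law have the same $F_i$ for all $i$. This is false when $k=2$ and $Q=d\ge2$.
\end{theorem}

The range of $Q$ says that each bidder can receive each quantity. The following lemma plays the role of Meilijson's rank condition \cite{Mei81}.

\begin{lemma}\label{lem:rank}
Let $k\ge3$ and $d\le Q\le(k-1)d$. Define $(M_0\phi)(q)=\sum_i\phi_i(q_i)$ for allocations $q$. Then $M_0$ is injective on families with $\phi_i(d)=0$ for all $i$.
\end{lemma}

\begin{proof}
Suppose $M_0\phi=0$, and let $v\in\X^k$ have sum $Q-1$. The increments $\phi_i(v_i+1)-\phi_i(v_i)$, over bidders with $v_i<d$, have a common value $\theta(v)$.

Move one unit of $v$ from $i$ to $j$. If a third bidder holds fewer than $d$ units, $\theta$ is unchanged. Otherwise $v_i+v_j\le d-1$. In that case, move a unit from a third bidder $l$ to $j$, and then one from $i$ to $l$. Each step leaves untouched a bidder holding fewer than $d$ units, so $\theta$ is again unchanged.

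Hence $\theta$ is constant. Every $x<d$ occurs as $v_i$, so $\phi_i(x)=\theta\cdot(x-d)$. Then $M_0\phi=\theta\cdot(Q-kd)$, which forces $\theta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
As $p\to0$, bounded densities give $F_i(x)=\Theta(p^{d-x})$ and $J_i(x)=O(p^{d-x-1})$ for $x<d$. Put $\ell=\log F$ and $r_i(x)=F_i(x-1)/F_i(x)$, with $r_i(0)=0$. Then $r=O(p)$ and $0\le\dot\ell=O(1/p)$. Lemma~\ref{lem:density} becomes
\[
\rho\,e^{-M_0\ell}=M_r\dot\ell,\qquad(M_r\phi)(q)=\sum_i\phi_i(q_i)\prod_{j\ne i}(1-r_j(q_j)).
\]
Let $\ell',r'$ belong to the second market, and let $\eta=\ell-\ell'$. Since $\rho=(1+O(p))\,\partial_pe^{M_0\ell}$, we have $\int_0^p\rho=(1+O(p))e^{M_0\ell}$. The same holds for $\ell'$. Thus $M_0\eta=O(p)$, and $\eta=O(p)$ by Lemma~\ref{lem:rank}.

Subtracting the equations of the two markets gives, for almost every small $p$,
\[
M_r\dot\eta=(M_{r'}-M_r)\dot\ell'-c\cdot M_0\eta,\qquad0\le c(p,q)=O(1/p).
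\]
Because $|r-r'|=O(p|\eta|)$, the first term on the right is $O(|\eta|)$. For small $p$, the map $M_r=M_0+O(p)$ has a bounded left inverse. Hence $|\dot\eta|=O(|\eta|/p)$, and so $(M_r-M_0)\dot\eta=O(|\eta|)$. It follows that
\[
M_0\dot\eta=-c\cdot M_0\eta+O(|\eta|).
\]
The function $V=\|M_0\eta\|_2^2$ therefore satisfies $\dot V\le CV$ and $V(0+)=0$. So $\eta=0$ near $0$.

On $(0,1)$, all $f_i$ are positive and $M_0s=\rho/\prod_if_i$. By Lemma~\ref{lem:rank}, this expresses $\dot F=fs$ as a locally Lipschitz function of $F$, with bounded coefficients given by $\rho$. Gr\"onwall's inequality extends $F=F'$ to all prices. The two-bidder example is in Appendix~\ref{app:two}.
\end{proof}

\subsection{Correlated Bidders}

Let each auction have an unobserved state $\omega\in\{1,\dots,R\}$, drawn with probability $\pi_\omega>0$. Given the state, bidders are independent with bounded densities. A known set $S$ of bidders is identically distributed in each state, with demand probabilities $f^\omega$. The other bidders are unrestricted. For $d\ge2$, define the \emph{curvature} of a state by
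\[
\gamma^\omega(p)=\Big(\frac{f^\omega(x-1,p)\,f^\omega(x+1,p)}{f^\omega(x,p)^2}\Big)_{x=1}^{d-1}.
\]

\begin{theorem}[Latent States]\label{thm:latent}
Suppose that any quantities for the bidders outside $S$ extend to an allocation in which each of $0,\dots,d$ goes to at least $8R$ members of $S$. Consider models whose $R$ states have distinct curvatures at every $p\in(0,1)$. Among these, the outcome law determines all $\pi_\omega$ and $F_i^\omega$, up to relabeling the states.
\end{theorem}

\begin{proof}
We use Prony's annihilation argument. Take two such models with the same outcome law. Fix $p$ outside a null set, and fix the quantities outside $S$. The density depends on the remaining quantities only through their counts $(n_0,\dots,n_d)$.

Let $n^0$ be a feasible count vector with all entries at least $8R$. Every feasible count vector has the form
\[
n^0+\sum_{x=1}^{d-1}j_x(\mathbf e_{x-1}-2\mathbf e_x+\mathbf e_{x+1}),\qquad j\in\mathbb Z^{d-1}.
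\]
All $j\ge0$ with $\|j\|_1\le4R$ are feasible. By Lemma~\ref{lem:density}, state $\omega$ contributes $(\gamma^\omega)^j=\prod_x(\gamma_x^\omega)^{j_x}$ times a nonzero affine function of $j$. The difference of the two densities is thus $\sum_\gamma\gamma^jL_\gamma(j)$, over at most $2R$ distinct vectors $\gamma$, with each $L_\gamma$ affine.

Fix one $\gamma$. For each other $\gamma'$, choose $x$ with $\gamma'_x\ne\gamma_x$ and apply $(\mathsf E_x-\gamma'_x)^2$, where $\mathsf E_x$ shifts $j_x$ by one. This annihilates the $\gamma'$ term and preserves the form of the others. On the $\gamma$ term, each factor acts by the injective map $L\mapsto(\gamma_x-\gamma'_x)L+\gamma_x\,\partial L/\partial j_x$. We use at most $4R-2$ shifts, so the resulting affine function vanishes at all $j\ge0$ with $\|j\|_1\le2$. Hence $L_\gamma=0$.

The two models therefore have the same curvatures at $p$, and states with equal curvature contribute equally to every allocation. Curvatures are continuous and distinct, so this matching of states does not depend on $p$. Integrating each contribution gives $\pi_\omega$ and the outcome law in state $\omega$. Theorem~\ref{thm:id} then applies to each state.
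\end{proof}

\section{Conclusion}

Clearing prices and allocations determine the demand distributions of asymmetric bidders with multi-unit demand. In thick markets without isolated bidders, they do so with polynomial time and samples. In non-degenerate markets with indivisible units, the rate is parametric. A single isolated bidder can make the problem exponentially hard. We have not determined the optimal exponents in Theorem~\ref{thm:poly}, and we have no finite-sample version of Theorem~\ref{thm:latent}.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:density} for Divisible Goods}\label{app:div}

At each fixed price in $I$, every $D_i$ is almost surely continuous. A monotone curve has countably many jumps, so by independence no two bidders jump at the same price in $I$. The allocation is therefore almost surely unique when $P\in I$. Also, almost surely $\sum_iD_i(p)\ne Q$ at every rational $p\in I$.

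Let $D_i^L=\lceil LD_i\rceil/L$. These curves define an auction with indivisible units of size $1/L$. Its outcome $(P^L,q^L)$ satisfies $P^L\ge P$. For every rational $p\in I$ above $P$, we have $P^L\le p$ for all large $L$. Moreover,
\[
D_i(P^L)\le q_i^L\le D_i(P-)+1/L .
\]
Hence $(P^L,q^L)\to(P,q)$ when $P\in I$. Otherwise $P^L$ eventually leaves each compact subset of $I$.

At grid points, the rounded market has the same $F_i$ and $J_i$. Its point masses are $F_i(x,p)-F_i(x-1/L,p)=(f_i(x,p)+o(1))/L$ for $x>0$. Integrate the indivisible formula against a continuous function supported on a compact set of prices in $I$. The result is a Riemann sum for the claimed density with respect to $dp\,dq_1\cdots dq_{k-1}$. Let $L\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:suff}}\label{app:suff}

For (i), write the largest contrast, with $t>0$, as
\[
w_1=\big|[s_i(x+t)-s_i(x)]-[s_j(y+t)-s_j(y)]\big|.
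\]
If $i$ and $j$ have different distributions, repeat this transfer on three disjoint pairs of their copies. Otherwise, pair three bidders having that distribution with any three other bidders. For each partner $l$, one of the two brackets differs from $s_l(t)-s_l(0)$ by at least $w_1/2$. That difference is the contrast of a transfer within the pair.

For (ii), give the three bidders distinct partners, and apply \eqref{eq:avg} to $\phi=s$, using $s_i(d)=0$. For a divisible good, refine the grid and use continuity.

For (iii), we have $s_i(0)=0$ because $F_i(0,\cdot)=0$. Also $\max_xs_i(x)\ge\int_0^dJ_i\,dx=|\partial_p\E D_i(p)|$. Apply (ii). \qed

\subsection{Two Bidders Do Not Suffice}\label{app:two}

Let $k=2$ and $Q=d\ge2$. Start from the market where each bidder submits $d$ sorted uniform bids, and let $\rho_x$ be its outcome density at $q=(x,d-x)$. By Lemma~\ref{lem:density}, another market with positive $f_1,f_2$ has this density at a given price if
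\[
J_1(0)=\frac{\rho_0}{f_2(d)},\qquad J_2(d-x)=\frac{\rho_x-J_1(x)f_2(d-x)}{f_1(x)}\quad(1\le x\le d).
\]
Given $F_1(x,\cdot)$ for $x\ge1$, these are $d+1$ differential equations for $F_1(0,\cdot)$ and $F_2$.

Take a $(d+2)$-dimensional space of smooth functions supported in $(\frac13,\frac12)$. For a small $g$ in this space, add $g$ to $F_1(1,\cdot)$ and solve the equations from the original values at $\frac13$. The values at $\frac12$ depend continuously on $g$ and lie in $\mathbb R^{d+1}$. By the Borsuk--Ulam theorem, they coincide for some arbitrarily small nonzero pair $g,-g$. On $[\frac12,\frac23]$, let the common deviation from the original market decrease linearly to zero. We obtain two different families of marginals with the same outcome density at all prices.

It remains to realize them with bounded densities. The density of each bid $b_{i,x+1}$ has changed by a uniformly small function $e$ with integral zero, supported in $[\frac13,\frac23]$. Add to the joint density the product of $e(b_{i,x+1})$ and the density of $x$ sorted uniform bids above $\frac23$ and $d-x-1$ sorted uniform bids below $\frac13$. This changes only the intended marginal. For small $g$, the joint densities remain between positive constants. \qed

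\end{document}
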